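# Asymptotically Optimal Policy for Budgeted Multi-Armed Bandits with Interruptible Actions and Arbitrary Costs

Claude

*Autonomous unpublished manuscript*

**SUMMARY** We consider budgeted multi-armed bandits in which the player may abandon an action when its cost reaches a cutoff. Cutoffs are chosen from a closed set $A$ with bounded gaps. Rewards lie in $[0,1]$. Costs may have any distribution, may be correlated with rewards, and may be infinite. For every countable $A$, we determine the optimal coefficient of $\ln B$ in the regret for budget $B$, and we give one policy that attains it on every instance. Earlier logarithmic bounds for this problem needed a finite $A$ and boundedness or moment conditions, and did not identify the optimal coefficient. We also determine exactly when such a theory exists. The coefficient is finite on all instances if and only if $A$ is well-ordered. If $A$ is uncountable, every policy has regret arbitrarily close to order $\sqrt B$, infinitely often, on some fixed instance.

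**key words:** *budgeted multi-armed bandits, restarts, censored feedback, asymptotically optimal policy*

## 1. Introduction

In the budgeted multi-armed bandit problem, each action returns a random reward and consumes a random part of a budget $B$. Watanabe, Komiyama, Nakamura and Kudo [1] found the exact price of learning in this problem for independent Bernoulli rewards and costs. Their policy KL-UCB-SC has regret $(c+o(1))\ln B$, with a constant $c$ that is optimal in the sense of Lai and Robbins [2].

Real costs are rarely Bernoulli, or even bounded. The experiments in [1] already use lognormal prices, and a randomized solver may fail to terminate at all. We ask for the exact price of learning when nothing is assumed about costs.

If every action must be completed, learning is impossible in this generality, because the first action tried may consume the whole budget. When the cost is time or energy, however, the player can usually give up. A solver can be restarted, and a transmission can be abandoned. We therefore let the player choose a *cutoff* together with each action, as in [5]–[8].

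The player must now learn when to give up, and must do so from censored data. There may be infinitely many cutoffs. Many can tie, and their losses can accumulate at zero. The best exploration schedule can have infinite total weight. General methods for structured bandits [12]–[15] do not cover this situation.

### 1.1 Contributions

- For every countable cutoff set $A$, we give a constant $c(\nu)\in[0,\infty]$ such that every strongly consistent policy satisfies $\liminf R(B)/\ln B\ge c(\nu)$ on the instance $\nu$. Here $R(B)$ is the regret against the best policy that knows $\nu$.
- We construct a policy with $R(B)/\ln B\to c(\nu)$ on **every** instance. It needs no moments, independence, unique optimum or minimum gap.
- We classify all cutoff sets. Logarithmic regret on all instances is possible exactly when $A$ is well-ordered. Strong consistency is possible exactly when $A$ is countable.
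- For integer cutoffs, we bound the contribution of a suboptimal action explicitly. An action that never finishes contributes $\ln(1/\rho)+O(1)$, where $\rho\le1$ is the best reward per unit cost. Thus the logarithmic overhead of universal restarts [5] reappears as a Lai–Robbins constant.

## 2. Related Work

Logarithmic regret for bounded random costs was obtained by Ding et al. [3] and Xia et al. [4], before the exact result of [1]. Cayci, Eryilmaz and Srikant [9] treated correlated and heavy-tailed outcomes under moment conditions. Their bound is optimal up to a constant factor for Gaussian outcomes.

Luby, Sinclair and Zuckerman [5] studied cutoffs when a single success is wanted. Budgeted bandits with interruption were studied by Cayci et al. [6], [7] and by Sharoff, Mehta and Ganti [8]. Assuming finite fourth moments and further conditions, [7] obtains regret $O(\ln B)$ for finite $A$ and $O(\sqrt{B\ln B})$ for an interval. The paper [8] obtains $O(\ln B)$ for bounded integer costs. Bengs and Hüllermeier [10] study censored consumption under a per-round criterion. To our knowledge, no asymptotically optimal policy has been given for the interruptible problem.

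Our constant is a program of the type introduced by Graves and Lai [12]. With a single cutoff it takes the form of Burnetas and Katehakis [11]. Such programs are attained in [12]–[15] for finitely many decisions under regularity conditions. We borrow the outline "estimate, test, then commit or fall back" from [14], [15]. The use of one confidence region defined by a sum of divergences follows [1].

The closest precedent for our classification is due to Kleinberg and Slivkins [16]. For Lipschitz bandits on a compact metric space, they show that every rate $\omega(\ln t)$ is achievable if the space is countable, and that no rate $o(\sqrt t)$ is achievable otherwise. Our construction for uncountable $A$ adapts their nested bumps. In their setting, logarithmic regret is impossible on every infinite space. Here it is possible on all well-ordered sets, and we attain the exact constant on all countable sets. Selecting the first plausible member of an enumeration is an old device; see Cover [17].

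## 3. Problem Settings

A *law* is a distribution of a cost and a reward $(C,X)$ on $([0,\infty)\times[0,1])\cup\{(\infty,0)\}$. An *instance* $\nu=(\nu_1,\dots,\nu_K)$ consists of $K\ge1$ laws with $\nu_i(C>0)>0$.

The cutoff set $A$ is a nonempty closed subset of $[0,\infty]$ with $0\notin A$. Throughout, we assume
$$A\cap(s,s+1]\neq\emptyset\qquad\text{for all }0\le s<\max A. \tag{1}$$
For bounded $A$, this is only a choice of the unit of cost. For unbounded $A$, it says that opportunities to give up recur at bounded intervals. The main example is $A=\{1,2,\dots,\infty\}$. The game of [1] is the case $A=\{1\}$ with costs in $[0,1]$.

In round $t$ the player selects a *pair* $a_t=(i,b)\in[K]\times A$, and a fresh $(C,X)$ is drawn from $\nu_i$. The player pays $C\wedge b=\min\{C,b\}$. If $C\le b$, the player observes $(C,X)$ and receives $X$. Otherwise the player learns only that $C>b$.

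The game ends in the first round $T$ in which the total cost exceeds $B$, and the reward of that round is lost. Policies may be randomized and may depend on $B$. The *regret* $R(B)$ is the supremum of the expected total reward over all policies on $\nu$, minus the expected total reward of the given policy.

For a law $\lambda$, put
$$S_\lambda(b)=\lambda(C>b),\qquad m_\lambda(b)=\mathbb E_\lambda[C\wedge b],\qquad r_\lambda(b)=\mathbb E_\lambda[X\,\mathbb I\{C\le b\}].$$
We use the subscript $i$ for $\lambda=\nu_i$. The best ratio and the *gap* of a pair are
$$\rho=\max_{i\in[K],\,b\in A}\frac{r_i(b)}{m_i(b)},\qquad g(i,b)=g_i(b)=\rho\,m_i(b)-r_i(b).$$
The function $r_i$ is nondecreasing and right-continuous, and $m_i$ is continuous. Hence $r_i/m_i$ is upper semicontinuous and the maximum is attained. Also, $g_i$ is lower semicontinuous, and it is continuous at $\infty$.

We consider only instances with $\rho>0$, since otherwise there is no reward to collect. A pair is *optimal* if its gap is zero. Let $\beta_i$ be the largest $b\in A$ with $g_i(b)=0$, and let $\beta_i=0$ if there is none.

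Suppose the remaining budget is $B'$ and the selected cutoff exceeds $B'+1$. Replacing it by $\max(A\cap(B',B'+1])$ changes neither the total reward nor $T$. We call this *trimming*, and apply it to every policy. Define
$$\tilde R(B)=\mathbb E\sum_{t\le T}g(a_t).$$

**Lemma 1.** *For every policy, $\mathbb E[T]=O(B)$ and $|R(B)-\tilde R(B)|\le\rho+2$. Given any history, the expected sum of the remaining gaps is at most $\rho(B+1)$, and trimming adds at most $1$ to this sum.*

*Proof.* See Appendix B. □

## 4. Policy KL-PVC

Let $A$ be countable, and fix a list of all pairs. The policy KL-PVC (Plan, Verify, Commit) has one parameter, an integer $n=n(B)\to\infty$ with $n\le\ln\ln B$. It may act arbitrarily for small $B$. Put
$$J=n^8,\qquad h=n^{-11},\qquad N_0=\lceil\sqrt{\ln B}\,\rceil,\qquad \xi=(\ln B)^{-1/5}.$$

**Grid.** Let $L=\max A$ if $A$ is bounded, and $L=\min(A\cap[n^2,\infty])$ otherwise. Then $L=O(n^2)$. For $a=(i,b)$, write $a\wedge L=(i,b\wedge L)$. The grid $G\subset A$ consists of

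- the largest element of each nonempty set $A\cap(kh,(k+1)h]\cap(0,L]$, for $k=0,1,\dots$, and
- the cutoffs of $a\wedge L$ for the first $n$ listed pairs $a$.

In particular, $L\in G$.

**Cells.** Cut the cost range $[0,L]$ at the points of $G$ and at the multiples of $h$. Cut the reward range at the multiples of $h$. All intervals are closed on the right. The resulting rectangles and the set $\{C>L\}$ are the *cells*. Their number $M$ and the size of $G$ are bounded by polynomials in $n$.

For a probability vector $q$ on the cells and $b\in G$, let $q|_b$ be obtained by merging all cells with $C>b$. We identify $q$ with the law that puts each cell's mass on its upper right corner, using $(\infty,0)$ for $\{C>L\}$. If a law $\lambda$ has cell probabilities $q'$, then for $b\in G$,
$$|r_q(b)-r_\lambda(b)|,\ |m_q(b)-m_\lambda(b)|\ \le\ h+(1+L)\|q-q'\|_1. \tag{2}$$
For $p=(p_1,\dots,p_K)$ and $a=(i,b)$, write $r_p(a)=r_{p_i}(b)$, and similarly $m_p(a)$.

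**Selector.** Call one of the first $n$ listed pairs $a$ *acceptable for $p$* if
$$r_p(a')-\frac{r_p(a\wedge L)}{m_p(a\wedge L)}\,m_p(a')\le\frac1n\qquad\text{for all }a'\in[K]\times G.$$
Let $\sigma(p)$ be the first acceptable pair, or the first listed pair if none is acceptable.

**Plans.** A *plan* is an array of integers $N_{i,b}\ge N_0$, indexed by $[K]\times G$, with $\sum_bN_{i,b}\le2J\ln B$ for each $i$. Given an estimate $\hat p$, let $\Psi(N)$ be the set of all $p$ for which there are probability vectors $q_{i,b}$ satisfying
$$\big\|q_{i,b}-\hat p_i|_b\big\|_1\le2\xi\qquad\text{for all }i,b, \tag{3}$$
$$\sum_{b\in G}N_{i,b}\,\mathrm{KL}(q_{i,b},\,p_i|_b)\le(1+1/n)\ln B\qquad\text{for all }i. \tag{4}$$
These are the models that could remain plausible if the plan were carried out and its data confirmed $\hat p$. The plan is *decisive* if $\sigma$ takes exactly one value on $\Psi(N)$.

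**Algorithm 1: KL-PVC**

1. *Estimate.* Play each $(i,L)$ for $N_0$ rounds. Let $\hat p_i$ be the empirical cell frequencies. Put $\hat\rho=\max_{a\in[K]\times G}r_{\hat p}(a)/m_{\hat p}(a)$ and $\hat g=\hat\rho\,m_{\hat p}-r_{\hat p}$.
2. *Plan and verify.* If there is no decisive plan, go to Step 3. Otherwise choose a decisive $N$ minimizing $\sum N_{i,b}\,\hat g(i,b)$, and play each $(i,b)$ for $N_{i,b}$ rounds. If the new empirical frequencies $q_{i,b}$ satisfy (3), let $\hat a$ be the value of $\sigma$ on $\Psi(N)$ and go to Step 4.
3. *Fall back.* Play each $(i,L)$ for $\lceil J\ln B\rceil$ rounds. Let $\hat a$ be the value of $\sigma$ at the resulting empirical frequencies.
4. *Commit.* Play $\hat a$ until the game ends.

In general, no finite sample can certify that a pair is optimal, because other pairs may be arbitrarily close to it. The policy certifies the value of $\sigma$ instead. On each fixed instance, that value is an exactly optimal pair once $B$ is large.

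## 5. Analytical Results

For $b\in(0,\infty]$, let $D_b(\nu_i,\lambda)$ be the KL divergence between the distributions of the observation at cutoff $b$ under $\nu_i$ and under $\lambda$. It is nondecreasing in $b$.

Put $v_\lambda=r_\lambda-\rho\,m_\lambda$. Call a law $\lambda$ *better* if $v_\lambda(b)>0$ for some finite $b\in A$. For countable $A$, call $\eta\in[0,\infty]^A$ *feasible for $i$* if
$$I_\eta(\lambda):=\sum_{b\in A}\eta_b\,D_b(\nu_i,\lambda)\ge1\qquad\text{for every better }\lambda,$$
with the convention $0\cdot\infty=0$. Define
$$c_i=\inf_{\eta\text{ feasible for }i}\ \sum_{b\in A}\eta_b\,g_i(b),\qquad c(\nu)=\sum_{i=1}^Kc_i. \tag{5}$$

One should think of $\eta_b\ln B$ as the number of plays of $(i,b)$. Observations up to $\beta_i$ are free. Even the best action can have $c_i>0$, since the player must check that waiting longer would not pay.

Unless stated otherwise, constants in asymptotic notation, and the meaning of "large $B$", may depend on the instance.

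### 5.1 Regret Upper Bound

Let $a^\circ=(i^\circ,b^\circ)$ be the first optimal pair in the list. Let $p^\circ_i$ be the cell probabilities of $\nu_i$. The first lemma says what must be known to determine $\sigma$.

**Lemma 2.** *Fix $C_0,\kappa>0$. For large $B$, we have $\sigma(p)=a^\circ$ for every $p$ such that*

- *(S1) $v_p(a)\le C_0n^{-2}$ for all $a\in[K]\times G$;*
- *(S2) $r_p(a^\circ\wedge L)$ and $m_p(a^\circ\wedge L)$ are within $C_0n^{-2}$ of $r_{i^\circ}(b^\circ)$ and $m_{i^\circ}(b^\circ)$, respectively;*
- *(S3) $v_p(a\wedge L)\le-\kappa$ for every $a$ listed before $a^\circ$.*

*In particular, for large $B$, $\sigma(p)=a^\circ$ whenever $\|p_i-p_i^\circ\|_1\le2J^{-1/2}$ for all $i$.*

*Proof.* See Appendix C. □

The second lemma is the main step. It turns the infinite program (5) into a finite test without asymptotic loss.

**Lemma 3.** *Let $c(\nu)<\infty$ and $0<\epsilon\le1/7$. For large $B$, there is a plan $N$ that is decisive whenever $\|\hat p_i-p^\circ_i\|_1\le\xi$ for all $i$, and that satisfies*
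$$\sum_{i,b}N_{i,b}\,g_i(b)\le\Big(\frac{c(\nu)+\epsilon}{1-3\epsilon}+o(1)\Big)\ln B. \tag{6}$$

*Proof.* See Appendix D. □

**Theorem 1.** *Let $A$ be countable. On every instance, KL-PVC satisfies*
$$R(B)=O(n^{10}\ln B)\qquad\text{and}\qquad\limsup_{B\to\infty}\frac{R(B)}{\ln B}\le c(\nu).$$

*Proof.* By Lemma 1, it suffices to bound $\tilde R$. We use the facts in Appendix A. Note that every polynomial in $n$ is $o((\ln B)^\alpha)$ for all $\alpha>0$.

Steps 1–3 take $O(J\ln B)$ rounds with cutoffs at most $L$. Their total cost and their total gap are therefore $O(n^{10}\ln B)$. For large $B$, no trimming occurs in these steps.

Given Step 1, Fact 2 shows that the frequencies of Step 2 satisfy (4) with $p=p^\circ$, except with probability at most
$$K(2J\ln B+1)^{M|G|}B^{-1-1/n}\le K/B.$$
If they also satisfy (3), then $p^\circ\in\Psi(N)$, and so $\hat a=\sigma(p^\circ)=a^\circ$.

Similarly, by Facts 1 and 2, the frequencies of Step 3 are within $2J^{-1/2}$ of the $p_i^\circ$, except with probability at most $K/B$. In that case Lemma 2 again gives $\hat a=a^\circ$. By Lemma 1, Step 4 contributes at most $1+2K\rho(B+1)/B$ to $\tilde R$. This proves the first bound.

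Now let $c(\nu)<\infty$. Let $\mathcal E$ be the event that every empirical vector formed in Steps 1 and 2 is within $\xi$ of its mean. By Fact 2 and Markov's inequality,
$$\Pr(\mathcal E^c)\le K(|G|+1)\sqrt{M/N_0}\,/\,\xi\le\mathrm{poly}(n)\,(\ln B)^{-1/20}.$$
So the contribution of Steps 1–3 on $\mathcal E^c$ is $o(\ln B)$.

On $\mathcal E$, a decisive plan exists and (3) holds, so Step 3 is skipped. Step 1 contributes $O(LN_0)=o(\ln B)$. By (2), the estimates of $r$ and $m$ on the grid have error $O(h)$. The pair $a^\circ\wedge L$ is on the grid, and its gap is $O(h)$ by Lemma 5 in Appendix A. Hence $\hat\rho=\rho+O(h)$, and $\hat g-g=O(n^{-9})$ on the grid.

The estimated and true total gaps of any plan thus differ by $O(Jn^{-9}\ln B)=o(\ln B)$. So the chosen plan also satisfies (6). Letting $\epsilon\to0$ finishes the proof. □

### 5.2 Regret Lower Bound

**Definition 1.** *A policy is strongly consistent if $R(B)=o(B^\alpha)$ for every instance and every $\alpha>0$.*

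**Theorem 2.** *Let $A$ be countable. Every strongly consistent policy satisfies $\liminf_{B\to\infty}R(B)/\ln B\ge c(\nu)$ on every instance.*

*Proof.* See Appendix E. □

The first bound in Theorem 1 shows that KL-PVC is strongly consistent. We obtain the main result.

**Corollary 1.** *For every countable $A$, KL-PVC is asymptotically optimal. On every instance, $R(B)/\ln B\to c(\nu)$.*

### 5.3 Classification of Cutoff Sets

A set is *well-ordered* if it contains no infinite strictly decreasing sequence. A well-ordered subset of $[0,\infty]$ is countable.

**Theorem 3.** *Let $A$ be countable. Then $c(\nu)<\infty$ for all instances if and only if $A$ is well-ordered.*

*Proof.* See Appendix F. □

**Theorem 4.** *Let $A$ be uncountable.*

*(a) For every policy and every function $\psi(B)=o(\sqrt B)$, there is an instance on which $R(B)\ge\psi(B)$ for an unbounded set of budgets.*

*(b) Some policy has $R(B)=O(\sqrt B\ln^5B)$ on every instance.*

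*Proof.* See Appendix G. □

Part (b) is a standard elimination argument, included to show that the exponent in (a) is right.

**Corollary 2.** *For every $K\ge1$, the regret rates that one policy can achieve on all instances are as follows.*

| Cutoff set | Example | Achievable | Not achievable |
|---|---|---|---|
| Well-ordered | $\{1,2,\dots,\infty\}$ | $(c(\nu)+o(1))\ln B$, with $c(\nu)<\infty$ | A smaller coefficient on any instance |
| Countable, not well-ordered | $\{1\}\cup\{1+1/k:k\ge1\}$ | $O(\varphi(B)\ln B)$, for any given $\varphi\to\infty$ | $O(\ln B)$ |
| Uncountable | $[1,2]$ | $O(\sqrt B\ln^5B)$ | $O(\psi(B))$, for any given $\psi=o(\sqrt B)$ |

*Proof.* The first row is Corollary 1 with Theorems 2 and 3. For the second row, take $n^{10}\le\varphi$ in Theorem 1. A policy with regret $O(\ln B)$ everywhere would be strongly consistent, contradicting Theorems 2 and 3. For the third row, apply Theorem 4 with $(\psi(B)\sqrt B)^{1/2}$ in place of $\psi$. □

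### 5.4 Comparison with Earlier Bounds

**Remark 1.** If $A=\{1\}$, the program (5) has one variable. A suboptimal action then has $c_i=g_i(1)/\inf_{\lambda\text{ better}}D_1(\nu_i,\lambda)$. The constant of [1] has this form, with the infimum restricted to independent Bernoulli pairs. The infimum here is over all laws, because consistency is required on all instances.

**Proposition 1.** *Let $A=\{1,2,\dots,\infty\}$ and $\rho\le1$.*

*(a) If $0<\delta\le1$ and $r_i(b)\le(1-\delta)\rho\,m_i(b)$ for all $b\in A$, then*
$$c_i\le\frac{352}{\delta}\log_2\frac{12}{\delta^2\rho\,m_i(1)}.$$

*(b) If action $i$ never finishes, then $\ln(1/\rho)-1\le c_i\le\ln(1/\rho)+7$.*

*Proof.* See Appendix H. □

**Remark 2.** The coefficients in [8] grow at least quadratically with the largest cutoff. Those in [7] depend on the largest cutoff or on higher moments of the costs. The bound in (a) involves neither, although infinitely many cutoffs are available.

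## 6. Conclusion and Future Work

With interruption, the exact asymptotic theory of budgeted bandits needs no regularity of the cost distributions. The obstruction lies in the cutoff set. An asymptotically optimal policy exists precisely when this set is countable, and its regret is always logarithmic precisely when the set is well-ordered.

KL-PVC establishes what is attainable and is not meant for moderate budgets. It uses the value of $B$, its error terms vanish very slowly, and we give no efficient method for its planning step. Finding a practical policy with the same limit remains open.

## Appendix A: Basic Inequalities

Facts 1–3 are standard; see [18]. Fact 4 is the usual chain rule and data processing argument; see [19].

**Fact 1** (Pinsker). *$\|P-Q\|_1\le\sqrt{2\,\mathrm{KL}(P,Q)}$.*

**Fact 2** (Empirical frequencies). *Let $q_j$ be the empirical frequencies of independent i.i.d. samples of sizes $N_j$ from finitely many distributions $p_j$, each on at most $M$ points. Then $\mathbb E\|q_j-p_j\|_1\le\sqrt{M/N_j}$, and*
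$$\Pr\Big\{\sum_jN_j\mathrm{KL}(q_j,p_j)>x\Big\}\le e^{-x}\prod_j(N_j+1)^M.$$

**Fact 3** (Continuity of entropy). *If $p,q$ are distributions on at most $M$ points, $M\ge2$, and $\|p-q\|_1\le x\le1/2$, then their entropies differ by at most $x\ln(M/x)$.*

**Fact 4** (Change of measure). *Let $P,P'$ be the distributions of the game under one policy, on $\nu$ and on the instance with $\nu_i$ replaced by $\lambda$. Write $a_t=(i_t,b_t)$. For every event $E$ of the game,*
$$\mathbb E\sum_{t\le T}\mathbb I\{i_t=i\}D_{b_t}(\nu_i,\lambda)=\mathrm{KL}(P,P')\ge P(E)\ln\frac1{P'(E)}-\ln2.$$

The next lemma uses the nested structure of censored observations.

**Lemma 4** (Splicing). *Let $0<s<\infty$ and $S_\lambda(s)>0$. Define*
$$\lambda^{[s]}=\nu_i(\,\cdot\cap\{C\le s\})+S_i(s)\,\lambda(\,\cdot\mid C>s).$$
*Then $D_b(\nu_i,\lambda^{[s]})=0$ for $b\le s$, and*
$$D_b(\nu_i,\lambda)=D_s(\nu_i,\lambda)+D_b(\nu_i,\lambda^{[s]})\qquad\text{for }b\ge s.$$
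*Moreover, $\|\lambda^{[s]}-\lambda\|_1$ equals the $L^1$ distance between the distributions of the observation at cutoff $s$ under $\nu_i$ and $\lambda$.*

*Proof.* The first claim holds by construction. The second is the chain rule, conditioning on the observation at $s$. Both distances in the last claim equal $|\nu_i-\lambda|(\{C\le s\})+|S_i(s)-S_\lambda(s)|$. □

If never giving up is optimal, the cost automatically has a light tail.

**Lemma 5.** *If $\infty\in A$ and $g_i(\infty)=0$, then $m_i(\infty)-m_i(b)$, $r_i(\infty)-r_i(b)$ and $g_i(b)$ are all $O((1+\rho)^{-b/2})$ as $b\to\infty$.*

*Proof.* Put $U(u)=\int_u^\infty S_i=m_i(\infty)-m_i(u)$. It is finite because $m_i(\infty)=r_i(\infty)/\rho$. For finite $s\in A$, the inequality $g_i(\infty)\le g_i(s)$ gives $\rho U(s)\le r_i(\infty)-r_i(s)\le S_i(s)$.

For $u\ge0$, use (1) to choose $s\in A\cap(u+1,u+2]$. Then
$$\rho U(u+2)\le S_i(s)\le U(u)-U(u+2).$$
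So $U(u+2)\le U(u)/(1+\rho)$. Finally, $r_i(\infty)-r_i(b)\le S_i(b)\le U(b-1)$, and $g_i(b)=r_i(\infty)-r_i(b)-\rho U(b)$. □

We will also use two simple observations.

- By lower semicontinuity, $g_i$ is bounded away from zero on $A\cap[u,\infty]$ for every $u>\beta_i$.
- If $0<\beta_i<\max A$, then $S_i(\beta_i)>0$. Otherwise $g_i$ would vanish above $\beta_i$.

## Appendix B: Proof of Lemma 1

After trimming, the total cost never exceeds $B+1$. Its expectation is $\mathbb E\sum_{t\le T}m_{i_t}(b_t)$. Hence $\mathbb E[T]\le(B+1)/\min_im_i(\min A)$. Since $g\le\rho m$, the expected sum of gaps is at most $\rho(B+1)$. The same holds conditionally on any history.

If $b$ is trimmed to $b'$, then
$$g_i(b')\le g_i(b)+r_i(b)-r_i(b')\le g_i(b)+S_i(b').$$
In such a round, the event $C>b'$ ends the game, so it occurs at most once. The terms $S_i(b')$ therefore have expected sum at most $1$.

Let $V$ be the expected total reward. The total cost through round $T$ lies in $(B,B+1]$, and the lost reward lies in $[0,1]$. Hence
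$$\rho B-1\le V+\tilde R\le\rho B+\rho.$$
Repeating an optimal pair gives $\tilde R\le1$. So the supremum of $V$ lies in $[\rho B-2,\rho B+\rho]$, and $|R-\tilde R|\le\rho+2$. □

## Appendix C: Proof of Lemma 2

For large $B$, the pair $a^\circ$ is among the first $n$ pairs. By (S2), the ratio $\theta$ of $a^\circ\wedge L$ under $p$ is $\rho+O(n^{-2})$, and so $\theta\ge\rho/2$.

Consider a grid pair $a'$. If $m_p(a')\ge2/\rho$, then $r_p(a')-\theta m_p(a')\le0$. Otherwise this quantity is at most $O(n^{-2})$ by (S1). So $a^\circ$ is acceptable.

Let $a$ be listed earlier. By (S3) and $r_p\le1$, the ratio $\theta_a$ of $a\wedge L$ is at most $\rho/(1+\kappa)$. Hence
$$r_p(a^\circ\wedge L)-\theta_a\,m_p(a^\circ\wedge L)\ge\frac{\kappa}{1+\kappa}\,r_{i^\circ}(b^\circ)-O(n^{-2})>\frac1n.$$
So $a$ is not acceptable.

For the last statement, (2) shows that $r_p$ and $m_p$ have error $O(n^{-2})$ on the grid. This gives (S1). It also gives (S2), using Lemma 5 if $b^\circ=\infty$. Each of the finitely many earlier pairs has $g(a\wedge L)\to g(a)>0$, which gives (S3). □

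## Appendix D: Proof of Lemma 3

We first show that a feasible $\eta$ also excludes laws that are almost better at a cutoff above $\beta_i$.

**Lemma 6.** *Let $\eta$ be feasible for $i$, with $\sum_b\eta_bg_i(b)<\infty$. Let $b_0\in A$ satisfy $\beta_i<b_0<\infty$, and let $\epsilon>0$. There is $\kappa>0$ such that $I_\eta(\lambda)\ge1-\epsilon$ whenever $v_\lambda(b)\ge-\kappa$ for some finite $b\in A$ with $b\ge b_0$.*

*Proof.* We construct a number $u$ and a law $\lambda^\dagger$ such that $v_{\lambda^\dagger}\ge\kappa_0>0$ on $[b_0,\infty)$, and $D_b(\nu_i,\lambda^\dagger)=0$ for $0<b\le u$.

If $\beta_i=0$, take $u=0$, $\kappa_0=1$, and the point mass at $(0,1)$.

Otherwise $S_i(\beta_i)>0$. Choose $\beta_i<u<u'<b_0$ so close to $\beta_i$ that $\kappa_0=S_i(u)-\rho(u'-\beta_i)>0$. Obtain $\lambda^\dagger$ from $\nu_i$ by moving the mass of $\{C>u\}$ to $(u',1)$. For $b\ge b_0$, we have $r_{\lambda^\dagger}(b)\ge r_i(\beta_i)+S_i(u)$ and $m_{\lambda^\dagger}(b)\le m_i(\beta_i)+u'-\beta_i$. So $v_{\lambda^\dagger}(b)\ge\kappa_0$.

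In both cases $W=\sum_{b>u}\eta_b$ is finite, because $g_i$ is bounded away from zero on these cutoffs. Choose $t\in(0,1)$ with $-W\ln(1-t)\le\epsilon$, and put $\kappa=t\kappa_0$.

If $\lambda$ is as in the statement, then $\lambda_t=(1-t)\lambda+t\lambda^\dagger$ is better. For $b\le u$, convexity gives $D_b(\nu_i,\lambda_t)\le D_b(\nu_i,\lambda)$. For $b>u$, the inequality $\lambda_t\ge(1-t)\lambda$ gives $D_b(\nu_i,\lambda_t)\le D_b(\nu_i,\lambda)-\ln(1-t)$. Thus $1\le I_\eta(\lambda_t)\le I_\eta(\lambda)+\epsilon$. □

*Proof of Lemma 3.* Choose feasible weights for all actions, with total objective value at most $c(\nu)+\epsilon$. Fix $i$, and write $\eta$ for its weights and $\beta=\beta_i$. If $\beta>0$, set $\eta_\beta=\infty$. This preserves feasibility and the objective value.

**Step 1: the plan.** For $b\in A$, let $b^+$ be the smallest grid point with $b^+\ge b\wedge L$. Let $\eta^+$ be the image of $\eta$ under $b\mapsto b^+$. We define weights $\omega\le\eta^+$ on $G$ with total mass at most $J$.

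- If $\beta=0$, then $\eta$ has finite mass, which is below $J$ for large $B$. Put $\omega=\eta^+$.
- If $\beta>0$, let $s$ be the largest grid point with $\eta^+([s,L])\ge J$. Then $s\ge\beta^+$. Let $\omega$ equal $\eta^+$ above $s$ and vanish below $s$. Give $s$ the mass that makes the total $J$.

We claim that
$$\sum_{b\in G}\omega_bg_i(b)\le\sum_{b\in A}\eta_bg_i(b)+o(1). \tag{7}$$
Indeed, $\omega$ is the image of some $\eta'\le\eta$ of mass at most $J$, so it suffices to compare $g_i(b^+)$ with $g_i(b)$.

- For $b\le L$, we have $g_i(b^+)\le g_i(b)+\rho h$, and $Jh\to0$.
- For $b>L$ and $\beta=\infty$, Lemma 5 gives $Jg_i(L)\to0$.
- For $b>L$ and $\beta<\infty$, we have $g_i(L)\le g_i(b)+r_i(\infty)-r_i(L)\le(1+o(1))g_i(b)$, uniformly in $b$. Here we used that these gaps are bounded away from zero.

Put $N_{i,b}=N_0+\lceil\omega_b\ln B/(1-3\epsilon)\rceil$. For large $B$ this is a plan, and (7) gives (6).

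Suppose now that $\|\hat p_i-p_i^\circ\|_1\le\xi$ for all $i$. Then $p^\circ\in\Psi(N)$. It remains to check (S1)–(S3) for an arbitrary $p\in\Psi(N)$. All estimates below are uniform in $p$ and $\hat p$.

**Step 2: from frequencies to a law.** By (3) and (4), there are vectors $q_b$ with $\|q_b-p_i^\circ|_b\|_1\le3\xi$ and
$$\sum_b\omega_b\,\mathrm{KL}(q_b,p_i|_b)\le(1-3\epsilon)(1+1/n).$$
Let $\bar p$ be the mixture of $p_i$, with weight $1-h$, and the uniform vector, with weight $h$. Then $\bar p\ge(1-h)p_i$, and all entries of $\bar p$ are at least $h/M$. Using Fact 3,
$$\mathrm{KL}(p_i^\circ|_b,\bar p|_b)\le\mathrm{KL}(q_b,p_i|_b)+2h+3\xi\ln\frac Mh+3\xi\ln\frac M{3\xi}.$$
The error terms are $o(1/J)$.

Let $\lambda$ have cell probabilities $\bar p$ and the same conditional distribution as $\nu_i$ in each cell. In a $\nu_i$-null cell, use the corner. Then $D_b(\nu_i,\lambda)=\mathrm{KL}(p_i^\circ|_b,\bar p|_b)$ for $b\in G$, and $D_b(\nu_i,\lambda)=D_L(\nu_i,\lambda)$ for $b\ge L$. Hence, for large $B$,
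$$\sum_{b\in G}\omega_bD_b(\nu_i,\lambda)\le1-2\epsilon,\qquad D_b(\nu_i,\lambda)\le D_{b^+}(\nu_i,\lambda)\quad(b\in A). \tag{8}$$

**Step 3: restoring the discarded weight.** If $\beta=0$, put $\lambda^*=\lambda$. Then (8) gives
$$I_\eta(\lambda^*)\le1-2\epsilon. \tag{9}$$

If $\beta>0$, put $\lambda^*=\lambda^{[s]}$. This is defined because $\bar p$ charges $\{C>L\}$. Since $\omega$ has mass $J$ on $[s,L]$, (8) gives $D_s(\nu_i,\lambda)\le1/J$. Therefore $\|\lambda^*-\lambda\|_1\le\sqrt{2/J}$ by Lemma 4 and Fact 1.

Lemma 4 also gives $D_b(\nu_i,\lambda^*)=0$ whenever $b^+\le s$. This includes the case $b>L=s$, where $D_b(\nu_i,\lambda)=D_s(\nu_i,\lambda)$. For all other $b$, it gives $D_b(\nu_i,\lambda^*)\le D_{b^+}(\nu_i,\lambda)$. Since $\omega=\eta^+$ above $s$, (9) holds in this case too.

In both cases, (2) and the bound on $\|\lambda^*-\lambda\|_1$ show that $r_{p_i}$ and $m_{p_i}$ are within $O(n^{-2})$ of $r_{\lambda^*}$ and $m_{\lambda^*}$ on $G$.

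**Step 4: the three conditions.** By (9) and feasibility, $\lambda^*$ is not better. This gives (S1).

If $\beta>0$, then $\lambda^*$ agrees with $\nu_i$ on $\{C\le\beta\wedge L\}$. Taking $i=i^\circ$ gives (S2), using Lemma 5 if $b^\circ=\infty$.

Let $(i,b)$ be listed before $a^\circ$, so that $g_i(b)>0$. If $b<\beta$, then $v_{\lambda^*}(b\wedge L)=-g_i(b)$ for large $B$. If $b>\beta$, fix a finite $b_0\in A\cap(\beta,b]$. By Lemma 6 and (9), $v_{\lambda^*}(b\wedge L)<-\kappa$ for large $B$, with $\kappa>0$ independent of $B$. There are finitely many such pairs, so (S3) holds.

By Lemma 2, $\sigma=a^\circ$ throughout $\Psi(N)$. □

## Appendix E: Proof of Theorem 2

Fix $i$ and write $\beta=\beta_i$. Let $\eta^B_b\ln B$ be the expected number of plays of $(i,b)$. By Lemma 1, it suffices to show that
$$\ell:=\liminf_{B\to\infty}\sum_b\eta^B_bg_i(b)\ge c_i.$$
We may assume $\ell<\infty$. If $\beta=\max A$, then infinite weight on $\beta$ is feasible and $c_i=0$. So assume $\beta<\max A$.

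**A limiting allocation.** Take a sequence of budgets attaining $\ell$. The masses of $\eta^B$ on each $A\cap[u,\infty]$, $u>\beta$, are bounded along it. Along a subsequence, $\eta^B$ therefore converges vaguely on $A\cap(\beta,\infty]$ to a measure $\eta$. Lower semicontinuity gives $\sum_b\eta_bg_i(b)\le\ell$.

Extend $\eta$ by zero to the rest of $A$, except that $\eta_\beta=\infty$ if $\beta>0$. We show that $\eta$ is feasible.

**Reduction of the alternative.** Let $\lambda$ be better. If $\beta>0$ and $D_\beta(\nu_i,\lambda)>0$, then $I_\eta(\lambda)=\infty$. Otherwise we make two changes. Each keeps $\lambda$ better and increases no $D_b(\nu_i,\lambda)$.

First, mix $\lambda$ with a small multiple of $\nu_i$. Second, if $\beta>0$, replace $\lambda$ by $\lambda^{[u]}$ for some $u>\beta$ close to $\beta$. It stays better because
$$\|\lambda^{[u]}-\lambda\|_1\le2(\nu_i+\lambda)(\beta<C\le u)\to0\qquad(u\downarrow\beta).$$

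Now $\lambda(C>0)>0$, and $f=d\nu_i/d\lambda$ is bounded. For finite $b$,
$$D_b(\nu_i,\lambda)=\int_{C\le b}f\ln f\,d\lambda+S_i(b)\ln\frac{S_i(b)}{S_\lambda(b)}.$$
So $b\mapsto D_b(\nu_i,\lambda)$ is bounded, nondecreasing and right-continuous, hence upper semicontinuous. On $A$ it vanishes outside a compact subset of $A\cap(\beta,\infty]$. Vague convergence gives
$$I_\eta(\lambda)\ge\limsup I_{\eta^B}(\lambda), \tag{10}$$
with the limit taken along the subsequence.

**Change of measure.** Replace $\nu_i$ by $\lambda$. The new instance has best ratio $\rho'>\rho$. Put $\theta=(\rho+\rho')/2$ and
$$H=\{(i,b):b\in A,\ r_\lambda(b)/m_\lambda(b)\ge\theta\}.$$
This set is compact and contains no cutoff $b\le\beta$. By upper semicontinuity, the ratios on $H$ under $\nu$ are at most $\rho-\kappa$ for some $\kappa>0$.

Let $E$ be the event that less than $B/2$ is spent on $H$. Under $\nu$, the expected spending on $H$ is at most $\tilde R/\kappa=o(B)$, so $P(E)\to1$.

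Under the new instance, every pair outside $H$ has ratio below $\theta$. On $E$, more than $B/2$ is spent on these pairs. Strong consistency gives $P'(E)=o(B^{\alpha-1})$ for every $\alpha>0$.

Fact 4 now yields $\liminf I_{\eta^B}(\lambda)\ge1$. By (10), $I_\eta(\lambda)\ge1$. □

## Appendix F: Proof of Theorem 3

**Suppose $A$ is well-ordered.** Fix $i$. As in Appendix E, we may assume $\beta_i<\max A$. The set $A\cap(\beta_i,\infty]$ has a least element, so $g_i\ge\gamma>0$ on it.

If $A$ is bounded, put $b_1=\max A$. Otherwise choose a finite $b_1\in A$ with $b_1>\max\{\beta_i,2/(\rho\gamma)\}$. If $\beta_i>0$, put infinite weight on $\beta_i$. Any better $\lambda$ not excluded by this weight has $v_\lambda(b)>0$ for some $b>\beta_i$.

If $b>b_1$, then $b_1S_\lambda(b_1)\le m_\lambda(b)<1/\rho$. Hence $v_\lambda(b_1)\ge v_\lambda(b)-S_\lambda(b_1)\ge-\gamma/2$. In all cases, therefore,
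$$v_\lambda(b\wedge b_1)-v_{\nu_i}(b\wedge b_1)\ge\gamma/2.$$
Both terms are expectations of one function of the observation at $b_1$, bounded in absolute value by $1+\rho b_1$. By Fact 1,
$$D_{b_1}(\nu_i,\lambda)\ge\frac{\gamma^2}{8(1+\rho b_1)^2}.$$
A finite weight on $b_1$ thus completes a feasible $\eta$, and $c_i<\infty$.

**Suppose $A$ is not well-ordered.** Take finite cutoffs $b_k$ decreasing strictly to $b_\infty\in A$. Let action 1 have an exponential cost with mean 1. Given $C=s$, let its reward be Bernoulli with mean
$$f(s)=\tfrac12-\min\{(s-b_\infty)^+,\tfrac14\}.$$
Give all other actions cost 1 and reward 0. Then $\rho=1/2$ and $g_1(b)=\int_0^b(\frac12-f(s))e^{-s}ds$.

For $b_k-b_\infty\le1/4$, define $\lambda_k$ by replacing $f$ with $1-f$ on $(b_\infty,b_k]$. This law is better. The divergence between Bernoulli distributions with means $\frac12-x$ and $\frac12+x$ is at most $16x^2$ for $0\le x\le1/4$. Hence
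$$D_b(\nu_1,\lambda_k)\le16(b_k-b_\infty)\,g_1(b)\qquad\text{for all }b.$$
So $c_1\ge1/(16(b_k-b_\infty))$ for all large $k$, and $c_1=\infty$. □

## Appendix G: Proof of Theorem 4

**(a)** Use the family of Appendix F, in which action 1 has exponential cost and conditional mean reward $f(s)$. For a $C^1$ function $F$, put $\mathcal TF(s)=F(s)+(e^s-1)F'(s)$. If $f=\mathcal TF$, then $r_1(b)/m_1(b)=F(b)$.

Start with $F_0=1/2$ and a compact interval $I_0\subset(0,\infty)$ that meets $A$ in an uncountable set. We construct $F_k$, $I_k$ and $B_k$ inductively.

Choose two condensation points of $A$ in the interior of $I_{k-1}$. Around them, choose $C^1$ bump functions $\phi^0,\phi^1$ with values in $[0,1]$ and disjoint supports in $I_{k-1}$. Each equals 1 on a compact interval that meets $A$ in an uncountable set. Put $Q_k=\max_j\|\mathcal T\phi^j\|_\infty\ge1$.

With $B_0=1$, choose $B_k\ge4B_{k-1}$ so large that
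$$\frac{\sqrt{B_k}}{256\,Q_k}\ge\psi(B_k)+3.$$

Run the policy with budget $B_k$ on the instance $f=\mathcal TF_{k-1}$. Let $E^j$ be the event that at least $B_k/2$ is spent on pairs outside $\{1\}\times\operatorname{supp}\phi^j$. One of the two events always occurs, so some $E^j$ has probability at least $1/2$. Call it $E_k$. Let $\phi_k=\phi^j$, let $I_k$ be the interval chosen for $\phi^j$, and put
$$\delta_k=\frac1{32\,Q_k\sqrt{B_k}},\qquad F_k=F_{k-1}+\delta_k\phi_k.$$

Both $F_k$ and $\mathcal TF_k$ converge uniformly, to limits $F$ and $f$, and
$$\|f-\mathcal TF_{k-1}\|_\infty\le\frac1{16\sqrt{B_k}}.$$
All the conditional means lie in $[7/16,9/16]$. The limit instance has ratio function $F$.

In this range, the divergence between Bernoulli distributions with means $x$ and $y$ is at most $5(x-y)^2$. A round with cutoff $b$ therefore has divergence at most $5m_1(b)/(256B_k)$ between the instances $\mathcal TF_{k-1}$ and $f$. By Fact 4, the two games with budget $B_k$ have divergence at most $10/256$. By Fact 1, $E_k$ has probability at least $1/4$ in the limit instance.

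In that instance, the ratio is at least $\frac12+\sum_{j\le k}\delta_j$ on $\{1\}\times(A\cap I_k)$. It is at most $\frac12+\sum_{j<k}\delta_j$ outside $\{1\}\times\operatorname{supp}\phi_k$. Hence $\tilde R(B_k)\ge\delta_kB_k/8$. Since $\rho<1$, Lemma 1 gives $R(B_k)\ge\psi(B_k)$ for every $k$.

**(b)** Build $L$ and $G$ as in Sect. 4, but with $n=\lceil\ln B\rceil$, $h=1/B$, and no listed pairs. Rounding an optimal cutoff to the grid, and using Lemma 5 if it is infinite, shows that the best grid ratio is $\rho_G\ge\rho-O(1/B)$.

Initially all grid pairs survive. In sweep $t=1,2,\dots$, play each action that has a surviving cutoff once, at its largest surviving cutoff. Every surviving pair then has $t$ samples, with empirical means $\hat r,\hat m$. Put
$$d_t=(1+L)\sqrt{\frac{\ln(B^2t)}t},\qquad\theta_t=\max_{a\text{ surviving}}\frac{(\hat r(a)-d_t)^+}{\hat m(a)+d_t}.$$
Discard $a$ if $\hat r(a)+d_t<\theta_t(\hat m(a)-d_t)$.

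By Hoeffding's inequality, all estimates are within $d_t$ of their means at all times, except with probability $O(1/B)$. By Lemma 1, the rounds after a first violation contribute $O(1)$ to $\tilde R$.

Before a violation, $\theta_t\le\rho_G$, a best grid pair survives, and $\rho-\theta_t=O(d_t+1/B)$. Each survivor satisfies $r+2d_t\ge\theta_t(m-2d_t)$, so its gap is $O((1+L)(d_t+1/B))$.

Sum over at most $T$ sweeps. Using $\mathbb E[T]=O(B)$ and the concavity of $x\mapsto\sqrt{x\ln(B^2x)}$, we get
$$R(B)=O\big((1+L)^2\sqrt{B\ln B}\big)=O(\sqrt B\ln^5B).$$
□

## Appendix H: Proof of Proposition 1

**(a)** Drop the subscript $i$. Put $\theta=(1-\delta/2)\rho$ and $b_1=\lceil2/(\rho\delta)\rceil$, so that $\rho b_1\le3/\delta$.

Every better $\lambda$ satisfies $r_\lambda(b)>\theta m_\lambda(b)$ for some cutoff $b\le b_1$. Indeed, if $v_\lambda$ is positive at a larger cutoff, then
$$r_\lambda(b_1)>\rho m_\lambda(b_1)-S_\lambda(b_1)\ge(\rho-1/b_1)\,m_\lambda(b_1)\ge\theta m_\lambda(b_1).$$

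For this $b$, put $Y=\theta(C\wedge b)-X\mathbb I\{C\le b\}$. Then $Y\ge-1$ and $\mathbb E_\lambda Y<0$. Under $\nu_i$, we have $g(b)\ge\delta\rho m(b)$, and so $\mathbb EY\ge g(b)/2$.

For $1\le k<b$, the inequality $g(k)\ge0$ gives $\rho(m(b)-m(k))\le g(b)+S(k)$. Therefore
$$\rho^2\,\mathbb E(C\wedge b)^2\le2\rho^2\sum_{k=0}^{b-1}(m(b)-m(k))\le4\rho m(b)+2\rho b_1g(b)\le\frac{10g(b)}\delta.$$
Since $r(b)\le g(b)/\delta$, we get $\mathbb EY^2\le11g(b)/\delta$.

Take $t=\delta/44$. The variational formula for the divergence, with the test function $\ln(1+tY)$ as in [20], gives
$$D_b(\nu_i,\lambda)\ge\mathbb E\ln(1+tY)\ge t\,\mathbb EY-t^2\,\mathbb EY^2\ge\frac{\delta g(b)}{176}.$$

For each integer $j$ for which $\{b\le b_1:2^j\le g(b)<2^{j+1}\}$ is nonempty, put weight $176/(\delta2^j)$ on its largest element. This is feasible because $D_b$ is nondecreasing. Each class costs at most $352/\delta$. The gaps lie in $[\delta\rho m(1),3/\delta]$, so there are at most $\log_2(12/(\delta^2\rho m(1)))$ classes.

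**(b)** Here $g_i(b)=\rho b$ and $D_b(\nu_i,\lambda)=-\ln S_\lambda(b)$ for finite $b$. With $y(b)=\sum_{b'\ge b}\eta_{b'}$, the objective is $\rho\sum_{b\ge1}y(b)$.

For an integer $b<1/\rho$ and $q\in(\rho b,1)$, the law with mass $q$ at $(b,1)$ and the rest at $(\infty,0)$ is better. Letting $q\downarrow\rho b$, feasibility forces
$$y(b)\ge\frac1{-\ln(1-\rho b)}\ge\frac1{\rho b}-1.$$
Summing gives $c_i\ge\ln(1/\rho)-1$.

Conversely, let $b_1=\lceil2/\rho\rceil$. Take $y(b)=1/(\rho b)+3/2$ for $b\le b_1$, and $y(b)=0$ otherwise. Suppose $v_\lambda(b)>0$.

- If $b\le b_1$, then $1-S_\lambda(b)>\rho bS_\lambda(b)$. So $D_b(\nu_i,\lambda)\ge\ln(1+\rho b)\ge1/y(b)$.
- If $b>b_1$, then $b_1S_\lambda(b_1)<1/\rho$. So $D_{b_1}(\nu_i,\lambda)\ge\ln2\ge1/y(b_1)$.

These weights are therefore feasible. Their objective value is at most $1+\ln b_1+\frac32\rho b_1\le\ln(1/\rho)+7$. □
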